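\documentclass[a4paper,12pt,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}

\title{A short proof of qualitative robustness of the Lotka--Nagaev estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schuhmacher, Sturm and Z\"ahle determined the sets of supercritical offspring laws on which the Lotka--Nagaev estimator is qualitatively robust, and gave a sufficient condition for uniform robustness. We give a short proof of their theorem in full. A Galton--Watson process can be obtained by iterating the path of a single random walk, and we show that the estimator depends continuously on this path, uniformly in time. Robustness then follows from the ordinary strong law of large numbers. The same proof covers arbitrary initial states and the Harris estimator.
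\end{abstract}

\section{Introduction}

Let $(Z_n)_{n\in\N_0}$ be a Galton--Watson process with a fixed initial state $Z_0=z_0\in\N$ and offspring law $\mu$ on $\N_0=\{0,1,2,\ldots\}$. Thus, given $Z_0,\ldots,Z_{n-1}$, the size $Z_n$ of the next generation is distributed as the sum of $Z_{n-1}$ independent variables with law $\mu$. The offspring mean $m_\mu:=\sum_k k\,\mu[\{k\}]$ is assumed to be finite. Its Lotka--Nagaev estimator \cite{Lotka,Nagaev} is
\[
  \widehat m_n:=\begin{cases} Z_n/Z_{n-1}, & Z_{n-1}>0,\\ 0, & Z_{n-1}=0.\end{cases}
\]
Following Hampel \cite{Hampel}, one calls the sequence $(\widehat m_n)$ qualitatively robust if the law of $\widehat m_n$ depends continuously on $\mu$, uniformly in $n$.

Schuhmacher, Sturm and Z\"ahle \cite{SSZ} proved that $(\widehat m_n)$ is robust on a set of supercritical laws precisely when that set is locally uniformly integrating in the sense of \cite{Zaehle}. They also proved a uniform version. Their proof, the only one known to us, treats small and large $n$ separately. For small $n$ it bounds the total variation distance between the joint laws of the generation sizes. For large $n$ it combines a uniform weak law of large numbers with uniform estimates on extinction and growth. These estimates come from generating functions and from the structure of the process conditioned on survival or on extinction.

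The purpose of this article is to give a proof that needs none of these steps. Number the individuals generation by generation, and let $S(k)$ be $z_0$ plus the number of children of the first $k$ individuals. If $T$ is the number of individuals preceding generation $n-1$, and that generation is not empty, then
\begin{equation}\label{eq:idea}
  \widehat m_n=\frac{S(S(T))-S(T)}{S(T)-T}.
\end{equation}
Since $S(k)\sim m_\mu k$, the right-hand side is close to $(m_\mu^2-m_\mu)/(m_\mu-1)=m_\mu$ whenever $T$ is large. While $T$ is small, it involves only a bounded number of individuals, and a slight change of $\mu$ is unlikely to affect any of them. Neither statement depends on $n$. We therefore never need to know how soon $T$ becomes large, or with what probability.

The connection between branching processes and random walks is classical; see Harris \cite{Harris52} and Dwass \cite{Dwass}. We use it in the form given by Caballero, P\'erez Garmendia and Uribe Bravo \cite[Section~1.1]{CPU}, whose work is the closest to ours in method. They derive weak continuity of continuous-state branching processes from a deterministic stability theorem for the underlying time change \cite[Theorem~3]{CPU}. That theorem concerns population sizes in topologies of Skorohod type, whereas we need uniform control of their ratios. The general idea of obtaining robustness from pathwise stability appears in Boente, Fraiman and Yohai \cite{BFY}. We use no theorem from these papers or from \cite{SSZ}.

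\section{Main results and discussion}

We largely keep the notation of \cite{SSZ}. Write $\cN_1^1$ for the set of laws on $\N_0$ with finite mean, and $\dtv$ for the total variation distance. The Prohorov distance of two laws on $\R_+$ is
\[
  \rho(P,Q):=\inf\{\eps>0:\ P[A]\le Q[A^\eps]+\eps\text{ for all Borel sets }A\},
\]
where $A^\eps$ consists of the points of $\R_+$ at distance at most $\eps$ from $A$. The metrics $\dtv$ and $\rho$ induce weak convergence of laws on $\N_0$ and on $\R_+$, respectively. Let $\pr^\mu$ govern the process with offspring law $\mu$, let $L_n^\mu$ be the law of $\widehat m_n$ under $\pr^\mu$, and put
\[
  \Delta(\mu,\nu):=\sup_{n\in\N}\rho(L_n^\mu,L_n^\nu).
\]
Like $\rho$, the function $\Delta$ is symmetric and satisfies the triangle inequality.

\begin{definition}
We call $(\widehat m_n)$ robust on $\cN\subset\cN_1^1$ if, given $\mu\in\cN$ and $\eps>0$, there is a $\delta>0$ such that $\Delta(\mu,\nu)\le\eps$ for all $\nu\in\cN$ with $\dtv(\mu,\nu)\le\delta$. We call it uniformly robust on $\cN$ if, for each $\eps$, one $\delta$ serves for all $\mu\in\cN$.
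\end{definition}

\begin{definition}
Let $\tau_\ell(\mu):=\sum_{k\ge\ell}k\,\mu[\{k\}]$. We call $\cN\subset\cN_1^1$ uniformly integrating if $\sup_{\mu\in\cN}\tau_\ell(\mu)\to0$ as $\ell\to\infty$. We call it locally uniformly integrating if, given $\mu\in\cN$ and $\eps>0$, there are $\delta>0$ and $\ell\in\N$ such that $\tau_\ell(\nu)\le\eps$ for all $\nu\in\cN$ with $\dtv(\mu,\nu)\le\delta$.
\end{definition}

In \cite{SSZ} these sets are called [locally] uniformly $\psi_1$-integrating. The following result is Theorem~2.4 of \cite{SSZ}, including its extension to general $z_0$.

\begin{theorem}[Schuhmacher, Sturm and Z\"ahle]\label{thm:main}
Suppose that every law in $\cN\subset\cN_1^1$ has mean greater than $1$.
\begin{itemize}
\item[(i)] If $\cN$ is locally uniformly integrating, then $(\widehat m_n)$ is robust on $\cN$.
\item[(ii)] If $\cN$ is uniformly integrating and $\inf_{\mu\in\cN}m_\mu>1$, then $(\widehat m_n)$ is uniformly robust on $\cN$.
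\item[(iii)] If $(\widehat m_n)$ is robust on $\cN$, then $\mu\mapsto m_\mu$ is continuous on $(\cN,\dtv)$.
\end{itemize}
\end{theorem}

The characterization in \cite[Corollary~2.10]{SSZ} follows at once.

\begin{corollary}\label{cor:iff}
For $\cN$ as in Theorem~\ref{thm:main}, robustness of $(\widehat m_n)$ on $\cN$ is equivalent to $\cN$ being locally uniformly integrating.
\end{corollary}

\begin{proof}
One direction is part (i). For the other, fix $\mu\in\cN$ and $\eps>0$, and choose $\ell$ with $\tau_\ell(\mu)<\eps$. By part (iii), $\tau_\ell(\nu)=m_\nu-\sum_{k<\ell}k\,\nu[\{k\}]$ is continuous in $\nu\in\cN$. Hence it stays below $\eps$ near $\mu$.
\end{proof}

\begin{remark}
The proofs rely on the following textbook facts. See \cite[Chapters~8--11]{Dudley} for (a)--(c) and \cite[Section~I.5]{AN} for (d).
\begin{itemize}
\item[(a)] \emph{Strong law.} The averages of an integrable i.i.d.\ sequence converge almost surely to its mean.
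\item[(b)] \emph{Skorohod and Vitali.} If laws $\mu_j$ on $\N_0$ converge weakly to $\mu$, there are variables $Y_j\sim\mu_j$ and $Y\sim\mu$ on one probability space with $Y_j\to Y$ almost surely. If the $Y_j$ are also uniformly integrable, then $Y$ is integrable and $\ex|Y_j-Y|\to0$.
\item[(c)] \emph{Tightness.} A tight sequence of laws on $\N_0$ has a subsequence converging weakly to a law on $\N_0$.
\item[(d)] \emph{Extinction criterion.} The survival probability $p_\mu:=\pr^\mu[Z_n>0\text{ for all }n]$ is positive if $m_\mu>1$. It is zero if $m_\mu\le1$ and $\mu\ne\delta_1$.
\end{itemize}
Parts (i) and (ii) of the theorem do not use (d).
\end{remark}

The proof of Theorem~\ref{thm:main} is organized as follows. In Section~\ref{sec:aux} we verify \eqref{eq:idea}, prove a deterministic continuity lemma for its right-hand side, and apply that lemma to coupled random walks. Section~\ref{sec:proof} deduces the three parts of the theorem. Section~\ref{sec:ext} contains extensions, on which the proof does not depend.

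\section{Auxiliary lemmas about random walks}\label{sec:aux}

By a \emph{path} we mean a nondecreasing map $s:\N_0\to\N_0$ with $s(0)=z_0$. Its \emph{orbit} is the sequence
\[
  t_0(s):=0,\qquad t_{n+1}(s):=s(t_n(s)).
\]
The orbit is nondecreasing, because $t_0(s)\le t_1(s)$ and $s$ preserves order. We also set
\[
  R_s(k):=\frac{s(s(k))-s(k)}{s(k)-k}\quad\text{if }s(k)>k,\qquad R_s(k):=0\quad\text{otherwise}.
\]
The first lemma is the classical representation mentioned in the introduction.

\begin{lemma}\label{lem:rep}
Let $X_1,X_2,\ldots$ be i.i.d.\ with law $\mu$, and put $S(k):=z_0+X_1+\cdots+X_k$ and $T_n:=t_n(S)$. Then $Z_n:=T_{n+1}-T_n$ defines a Galton--Watson process with initial state $z_0$ and offspring law $\mu$. Its Lotka--Nagaev estimator is $\widehat m_n=R_S(T_{n-1})$.
\end{lemma}

\begin{proof}
We have $Z_0=z_0$. For $n\ge1$,
\[
  Z_{n-1}=S(T_{n-1})-T_{n-1},\qquad
  Z_n=S(S(T_{n-1}))-S(T_{n-1})=\sum_{T_{n-1}<i\le T_n}X_i,
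\]
which gives the formula for $\widehat m_n$. Now fix $z_1,\ldots,z_{n-1}\in\N_0$ and let $a_r:=\sum_{0\le h<r}z_h$. The event $\{Z_r=z_r\text{ for }0\le r<n\}$ equals $\{S(a_r)=a_{r+1}\text{ for }0\le r<n\}$, so it is determined by the $X_i$ with $i\le a_{n-1}$. On this event $Z_n$ is the sum of the next $z_{n-1}$ variables $X_i$, and these are independent of the event.
\end{proof}

The second lemma is the core of the argument. It involves no probability.

\begin{lemma}\label{lem:det}
Let $s,s_1,s_2,\ldots$ be paths such that
\[
  \lim_{k\to\infty}\frac{s(k)}{k}=m\in(1,\infty)
  \qquad\text{and}\qquad
  \lim_{j\to\infty}\,\sup_{k\in\N}\frac{|s_j(k)-s(k)|}{k}=0.
\]
Then
\begin{itemize}
\item[(i)] $R_s(k)\to m$ as $k\to\infty$;
\item[(ii)] $\sup_{n\in\N_0}\big|R_{s_j}(t_n(s_j))-R_s(t_n(s))\big|\to0$ as $j\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\min\{j,k\}\to\infty$. By assumption $s_j(k)/k\to m$. In particular $s_j(k)\to\infty$, so that also $s_j(s_j(k))/s_j(k)\to m$. Dividing numerator and denominator by $k$, we obtain
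\begin{equation}\label{eq:limit}
  R_{s_j}(k)\longrightarrow\frac{m^2-m}{m-1}=m.
\end{equation}
The special case $s_j=s$ gives (i).

For (ii), fix $\eps>0$. By \eqref{eq:limit} and (i) there is a $K\in\N$ such that
\begin{equation}\label{eq:K}
  |R_{s_j}(k)-R_s(k')|\le\eps\qquad\text{for all }j,k,k'>K.
\end{equation}
Paths take integer values, so for all sufficiently large $j>K$ we have $s_j(k)=s(k)$ whenever $k\le\max\{K,s(K)\}$. Fix such a $j$. Then $R_{s_j}=R_s$ on $\{0,\ldots,K\}$. Moreover, the two orbits coincide up to and including the first index at which they exceed $K$, or forever if there is no such index. From that index on both remain above $K$, since they are nondecreasing. Thus, for every $n$,
\[
  \text{either}\quad t_n(s_j)=t_n(s)\le K\qquad\text{or}\quad \min\{t_n(s_j),t_n(s)\}>K.
\]
The difference in (ii) is zero in the first case, and at most $\eps$ by \eqref{eq:K} in the second.
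\end{proof}

To produce paths of this kind we pass to a rapidly convergent subsequence, as in the usual proof that $L^1$ is complete. One integrable variable then dominates all perturbations at once, so that the ordinary strong law suffices.

\begin{lemma}\label{lem:coupling}
Let $\{\mu_j:j\in\N\}$ be uniformly integrating, and let $\mu_j\to\mu$ weakly. Then $m_{\mu_j}\to m_\mu<\infty$. If $m_\mu>1$, then also $\Delta(\mu_j,\mu)\to0$.
\end{lemma}

\begin{proof}
By (b) there are $Y_j\sim\mu_j$ and an integrable $Y\sim\mu$ with $\ex|Y_j-Y|\to0$. This proves the first claim. For the second, it is enough to show that every subsequence has a further subsequence along which $\Delta(\mu_j,\mu)\to0$. So we may assume that $\ex|Y_j-Y|\le2^{-j}$ for all $j$.

Let $(X_i,X_i^{(1)},X_i^{(2)},\ldots)$, $i\in\N$, be independent copies of $(Y,Y_1,Y_2,\ldots)$. Construct $S,Z_n,\widehat m_n$ from $(X_i)$ and $S_j,Z_n^{(j)},\widehat m_n^{(j)}$ from $(X_i^{(j)})$ as in Lemma~\ref{lem:rep}. The variables
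\[
  D_i:=\sum_{j=1}^\infty j\,|X_i^{(j)}-X_i|,\qquad i\in\N,
\]
are i.i.d.\ with mean at most $\sum_j j2^{-j}<\infty$. By the strong law, almost surely $S(k)/k\to m_\mu$ and $M:=\sup_k(D_1+\cdots+D_k)/k<\infty$. Since $|X_i^{(j)}-X_i|\le D_i/j$, we have
\begin{equation}\label{eq:close}
  \sup_{k\in\N}\frac{|S_j(k)-S(k)|}{k}\le\frac Mj.
\end{equation}
Lemma~\ref{lem:det}(ii) therefore yields
\begin{equation}\label{eq:pathwise}
  W_j:=\sup_{n\in\N}|\widehat m_n^{(j)}-\widehat m_n|\longrightarrow0\qquad\text{almost surely}.
\end{equation}
Given $\eps>0$, we thus have $\pr[W_j>\eps]\le\eps$ for all large $j$. For these $j$ it follows that $\pr[\widehat m_n^{(j)}\in A]\le\pr[\widehat m_n\in A^\eps]+\eps$ for all $n$ and all Borel sets $A$. Hence $\Delta(\mu_j,\mu)\le\eps$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}[Proof of part (i)]
Let $\mu_j\to\mu$ in $(\cN,\dtv)$. We must show that $\Delta(\mu_j,\mu)\to0$. Given $\eps>0$, the hypothesis provides an $\ell$ with $\tau_\ell(\mu_j)\le\eps$ for all but finitely many $j$. The remaining laws have finite means, so after increasing $\ell$ the bound holds for all $j$. Thus $\{\mu_j:j\in\N\}$ is uniformly integrating, and Lemma~\ref{lem:coupling} applies.
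\end{proof}

\begin{proof}[Proof of part (ii)]
If the claim fails, there are $\eps>0$ and $\mu_j,\nu_j\in\cN$ with $\dtv(\mu_j,\nu_j)\to0$ and $\Delta(\mu_j,\nu_j)>\eps$. The sequence $(\mu_j)$ is tight, because $\mu_j[\{\ell,\ell+1,\ldots\}]\le\tau_\ell(\mu_j)$ for $\ell\ge1$. By (c) we may assume that it converges weakly to a law $\mu$, which need not belong to $\cN$. Then $\nu_j\to\mu$ as well. Lemma~\ref{lem:coupling} gives first $m_\mu=\lim_j m_{\mu_j}\ge\inf_{\nu\in\cN}m_\nu>1$, and then
\[
  \Delta(\mu_j,\nu_j)\le\Delta(\mu_j,\mu)+\Delta(\nu_j,\mu)\longrightarrow0.
\]
This is a contradiction.
\end{proof}

The last part is an instance of the familiar principle that a robust and consistent estimator can only estimate a continuous functional. The same principle is applied to conditional laws in \cite[Theorem~5.5]{SSZ}. We avoid conditioning by looking at the atoms of the limit law.

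\begin{proof}[Proof of part (iii)]
Let $\mu\in\cN$ and use the representation of Lemma~\ref{lem:rep}. On extinction, $\widehat m_n=0$ eventually. On survival, $T_n\to\infty$, so $\widehat m_n\to m_\mu$ almost surely by the strong law and Lemma~\ref{lem:det}(i). Hence
\[
  L_n^\mu\longrightarrow L_\infty^\mu:=(1-p_\mu)\,\delta_0+p_\mu\,\delta_{m_\mu}\qquad\text{weakly},
\]
and $p_\mu>0$ by (d).

Fix $\mu\in\cN$ and $0<\eps<p_\mu$. By robustness, every $\nu\in\cN$ sufficiently close to $\mu$ satisfies $\rho(L_\infty^\mu,L_\infty^\nu)\le\Delta(\mu,\nu)<\eps$. Taking $A=\{m_\mu\}$ in the definition of $\rho$, we see that $L_\infty^\nu$ gives mass at least $p_\mu-\eps>0$ to the interval $[m_\mu-\eps,m_\mu+\eps]$. This interval does not contain $0$, since $\eps<1<m_\mu$. So it contains $m_\nu$, that is, $|m_\nu-m_\mu|\le\eps$.
\end{proof}

\section{Extension to the Harris estimator and further remarks}\label{sec:ext}

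The Harris estimator $\widetilde m_n:=(Z_1+\cdots+Z_n)/(Z_0+\cdots+Z_{n-1})$ of \cite{Harris48} is mentioned in \cite{SSZ} but not treated there.

\begin{theorem}
Theorem~\ref{thm:main} and Corollary~\ref{cor:iff} hold with $(\widetilde m_n)$ in place of $(\widehat m_n)$.
\end{theorem}

\begin{proof}
In the setting of Lemma~\ref{lem:rep} we have $\widetilde m_n=H_S(T_n)$, where $H_s(k):=(s(k)-z_0)/k$ for $k\ge1$ and $H_s(0):=0$. Under the assumptions of Lemma~\ref{lem:det}, $H_{s_j}(k)\to m$ as $\min\{j,k\}\to\infty$. With this in place of \eqref{eq:limit}, the proofs of Lemmas~\ref{lem:det} and~\ref{lem:coupling} and of parts (i) and (ii) are unchanged.

On extinction, $\widetilde m_n$ eventually equals $1-z_0/\sum_{r\ge0}Z_r\in[0,1)$. So the limit law of $\widetilde m_n$ has mass $p_\mu$ at $m_\mu$ and all remaining mass in $[0,1)$. The proof of part (iii) then applies with $0<\eps<\min\{p_\mu,m_\mu-1\}$, and the corollary follows as before.
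\end{proof}

The two closing remarks use one more property of the coupling in Lemma~\ref{lem:coupling}. The bound \eqref{eq:close}, with $M<\infty$ almost surely, holds whatever the value of $m_\mu$. If $(Z_n)$ dies out, the orbit of $S$ is a finite set, and $S_j=S$ on this set for large $j$. Consequently, almost surely on the extinction of $(Z_n)$,
\begin{equation}\label{eq:ext}
  (Z_n^{(j)})_{n\in\N_0}=(Z_n)_{n\in\N_0}\qquad\text{for all large }j.
\end{equation}

\begin{remark}
By \eqref{eq:ext} and (d), the convergence \eqref{eq:pathwise} also holds if $m_\mu\le1$ and $\mu\ne\delta_1$. So in Lemma~\ref{lem:coupling} the condition $m_\mu>1$ can be weakened to $\mu\ne\delta_1$. The proofs in Section~\ref{sec:proof} then give robustness on every locally uniformly integrating set not containing $\delta_1$, and uniform robustness on every uniformly integrating set $\cN$ with $\sup_{\mu\in\cN}\mu[\{1\}]<1$. This covers the whole binary family of \cite[Example~2.6]{SSZ}, including its critical and subcritical members.
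\end{remark}

\begin{remark}
The uniform conditional consistency of \cite[Theorem~4.1]{SSZ} was not needed above, but it can be recovered. It says that, for $\cN$ as in Theorem~\ref{thm:main}(i), $\mu\in\cN$ and $\eps,\eta>0$, there are $n_0$ and $\delta>0$ such that
\[
  \pr^\nu\big[\,|\widehat m_n-m_\nu|\ge\eta\ \big|\ Z_{n-1}>0\big]\le\eps
\]
for all $n\ge n_0$ and $\nu\in\cN$ with $\dtv(\mu,\nu)\le\delta$. For $\cN$ as in part (ii), the restriction on $\dtv(\mu,\nu)$ is dropped.

Suppose that either statement fails. As in Section~\ref{sec:proof}, we find pairs $(\mu_j,n_j)$ violating the bound such that $n_j\to\infty$ and $(\mu_j)$ satisfies the assumptions of Lemma~\ref{lem:coupling}, with a supercritical limit $\mu$. Use the coupling of that lemma along a subsequence, and let $E_j:=\{Z_{n_j-1}^{(j)}>0\}$. Almost surely on the survival of $(Z_n)$ we have $\widehat m_{n_j}^{(j)}\to m_\mu$, by \eqref{eq:pathwise} and because $\widehat m_n\to m_\mu$. In particular $E_j$ occurs for all large $j$. Almost surely on extinction, $E_j$ fails for all large $j$ by \eqref{eq:ext}. Since $m_{\mu_j}\to m_\mu$, bounded convergence gives
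\[
  \pr[E_j]\to p_\mu>0\qquad\text{and}\qquad
  \pr\big[E_j\cap\{|\widehat m_{n_j}^{(j)}-m_{\mu_j}|\ge\eta\}\big]\to0.
\]
This contradicts the choice of $(\mu_j,n_j)$.
\end{remark}

\end{document}
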